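# A Perron–Frobenius Theorem for Asynchronous Iterations in Distributed Coordination Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the agents of a linear distributed coordination algorithm (DCA) update together, Perron–Frobenius theory tells how many modes of the initial state survive. This paper proves the corresponding theorem for agents that update in an arbitrary order. Let $A$ be any irreducible complex matrix with $\rho(|A|)=1$. The largest number of modes that a fair schedule can sustain equals the largest number of unimodular eigenvalues of a block Gauss–Seidel sweep, and both equal a period defined on the graph of $A$. If the gaps between updates are bounded, round robins take the place of block sweeps. All remaining modes contract within polynomially many rounds. For stochastic matrices, this gives necessary and sufficient conditions for consensus under all deterministic schedules and under history-dependent random schedules. Deciding these conditions is coNP-complete.

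## I. Introduction

In a linear distributed coordination algorithm (DCA), an updating agent replaces its state by a weighted sum of its neighbors' states. Consensus protocols, their variants with antagonistic links [1], and relaxation methods for linear equations all have this form. Let $A$ be the weight matrix and $|A|$ its matrix of moduli. If $\rho(|A|)<1$, the states decay whatever the order of the updates [2]. Consensus algorithms lie on the boundary $\rho(|A|)=1$, where the order matters.

For synchronous updates, the boundary case was settled by Frobenius and Wielandt [3]. If $A$ is irreducible, the number of surviving modes is either zero or the greatest common divisor of the cycle lengths of its graph. For asynchronous updates, the known results are mainly sufficient conditions. In 1986, Lubachevsky and Mitra [4] proved convergence for irreducible nonnegative matrices with a positive diagonal entry, under bounded gaps and delays. In 2014, Xia and Cao [5] showed that a stochastic, indecomposable, aperiodic (SIA) matrix can fail to reach consensus asynchronously, whereas a scrambling matrix succeeds under bounded gaps.

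In 2018, Chen, Xia, Cao and Lü [6] obtained consensus for every rooted stochastic matrix under random schedules. They require a lower bound on the nonzero transition probabilities, a set of possible updates that does not depend on the past, and a quasi-singleton property. Their counterexamples show that none of these hypotheses can simply be removed. Avrachenkov, Brown and Litvak [7] gave further sufficient conditions for the same matrix products. These results leave open which networks are safe under every schedule, and how much can survive in the others.

General switching theory gives little structural information here. Consensus for a finite set of stochastic matrices is decidable but NP-hard [8], and the shortest failing period can be exponential in the number of agents [9]. Single sweeps are better understood. Schneider [10] related the period of a splitting to the number of old values read along each cycle. Goles and Noual [11] studied the cycling of disjunctive Boolean networks under periodic schedules. Aracena et al. [12] described the cycling round robins of conjunctive networks by edge labelings, and proved that deciding whether one exists is NP-complete.

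This paper shows that, on the boundary $\rho(|A|)=1$, no schedule sustains more modes than a single repeated sweep. The contributions are as follows.

a) The largest number of persistent modes is determined, in spectral and in graphical terms, for nonnegative, signed and complex weights. No assumption is made on the diagonal. The schedules may have bounded or unbounded gaps, with or without simultaneous updates.

b) The remaining modes contract within $3N^6$ rounds for $N$ agents, uniformly in the length of the rounds when the gaps are unbounded.

c) The stochastic matrices that reach consensus under every schedule are characterized. This determines for which matrices the hypotheses of [6] can be discarded.

For nonnegative matrices, the link between one sweep and a labeling of the graph is essentially that of [10], [12]. The new step is the passage from arbitrary schedules to sweeps. Its proof follows extreme values of a trajectory, as in [8], and borrows the conservation of tokens on cycles from marked graphs and edge-reversal scheduling [13], [14].

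Section II fixes the notation and the problem. Section III states the results, and Section IV gives the skeleton of the proof. Section V works out examples and Section VI concludes. Complete proofs and some corollaries are in the appendix.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $A=(a_{ij})\in\mathbb C^{N\times N}$ and $V=\{1,\dots,N\}$. The graph $\mathcal G(A)=(V,\mathcal E)$ has an edge $(j,i)$ whenever $a_{ij}\neq0$. We then call $j$ a neighbor of $i$. Paths and cycles are directed and have no repeated nodes, and a loop is a cycle. A *root* is a node from which every node can be reached.

The *gain* of an edge is $g(j,i)=a_{ij}/|a_{ij}|$. For a walk $P$, let $g(P)$ be the product of its gains. For a real function $b$ on $\mathcal E$, let $b(P)$ be the sum of $b$ along $P$. The matrix is *balanced* if every cycle has gain 1. We use the following standard fact repeatedly. On a strongly connected graph, an edge function with values in an abelian group that sums to zero on every cycle has the form $(j,i)\mapsto\phi_i-\phi_j$.

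If $A$ is irreducible and $\rho(|A|)=1$, conjugation by the diagonal matrix of a Perron vector makes $|A|$ row stochastic. This only rescales the agents' states and preserves the gains. **We therefore assume that $|A|$ is row stochastic.** The smallest nonzero entry of $|A|$ is denoted by $\delta$. The maximum norm and its induced matrix norm are denoted by $\|\cdot\|$.

For $1\le r\le N$ and $Q=(q_{ij})$, define
$$\lambda_r(Q)=\max_{|F|=r}\ \sum_{|G|=r}|\det Q_{FG}|,$$
where $Q_{FG}$ is the submatrix with rows $F$ and columns $G$. This is the norm of the $r$th compound matrix. It is continuous, submultiplicative by the Cauchy–Binet formula, and zero exactly when $\operatorname{rank}Q<r$. Expanding the determinants gives
$$\lambda_r(Q)\le\max_{v_1<\dots<v_r}\ \sum_{l_1,\dots,l_r\text{ distinct}}\ \prod_{c=1}^r|q_{v_cl_c}|\le\|Q\|^r. \tag{1}$$
Hence, if $\|Q\|\le1$ and $\lambda_r(Q)=1$, then $Q$ has $r$ rows of $\ell^1$-norm one with pairwise disjoint supports.

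For stochastic $Q$, we have $q_{il}-q_{jl}=\sum_{l'}(q_{il}q_{jl'}-q_{il'}q_{jl})$. So $\lambda_2(Q)$ bounds the usual ergodic coefficient $\frac12\max_{i,j}\sum_l|q_{il}-q_{jl}|$.

### B. Problem Formulation

A *schedule* is a sequence $\sigma=(\sigma_k)_{k\ge1}$ of subsets of $V$. As in [5], [6], the asynchronous DCA is
$$x(k+1)=A_{\sigma_k}x(k). \tag{2}$$
Row $i$ of $A_{\sigma_k}$ is row $i$ of $A$ if $i\in\sigma_k$, and row $i$ of the identity otherwise. There are no communication delays. Note that $\|A_{\sigma_k}\|\le1$.

A *word* $w$ is a finite schedule, and $A_w$ is the product of its steps, with later steps on the left. Its *support* is the union of its sets. A *round* is a word with support $V$. It is *minimal* if no proper prefix is a round. A word *contains $K$ rounds* if it can be cut into $K$ consecutive rounds.

A schedule is *fair* if every agent updates infinitely often. It is *bounded* if, for some $q$, any $q$ consecutive steps form a round. It is *serial* if $|\sigma_k|\le1$ for all $k$. We consider four classes:
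$$\mathsf F\ \text{(fair)},\qquad \mathsf B\ \text{(bounded)},\qquad \mathsf{SF}\ \text{(serial and fair)},\qquad \mathsf{SB}\ \text{(serial and bounded)}.$$
The number of *persistent modes* of a schedule is
$$m(\sigma)=N-\dim\{x(1)\in\mathbb C^N:\ x(k)\to0\}.$$
For stochastic $A$, *consensus* means that every trajectory converges to a multiple of $\mathbf 1$. Since $\mathbf 1$ is fixed, this is equivalent to $m(\sigma)=1$.

We call $A_B$, for $B\subseteq V$, a *plain step* on $B$. For irreducible $A$ and $B\subsetneq V$, the *block step* $\bar A_B$ maps $x$ to the vector $x'$ with
$$x'_i=x_i\quad(i\notin B),\qquad x'_i=\sum_ja_{ij}x'_j\quad(i\in B).$$
Lemma 1 below shows that $x'$ is well defined.

A *sweep* is a product $S=M_s\cdots M_1$, where $V_1,\dots,V_s$ is a partition of $V$ and $M_t$ is a plain or block step on $V_t$. Every sweep belongs to $\mathsf F$. It belongs to $\mathsf B$ if it has only plain steps, in which case it is a round robin. It belongs to $\mathsf{SF}$ if its plain steps act on single nodes, and to $\mathsf{SB}$ if both restrictions hold. Let $\nu(S)$ count the eigenvalues of $S$ of modulus one, with multiplicity.

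## III. Conditions for Asynchronous Convergence

Let $A$ be irreducible. A *wave of period* $d\in\{1,2,\dots\}$ is a function $\ell:\mathcal E\to[0,1]$, not identically zero, with the following two properties. Its values are called *lags*.

- **(W1)** There is an $\omega$ with $|\omega|=1$ such that, for every cycle $C$, the number $\ell(C)/d$ is an integer and $g(C)=\omega^{\ell(C)/d}$.
- **(W2)** No node is incident both to an edge of lag 0 and to an edge of lag 1.

Every wave belongs to $\mathsf F$. It belongs to $\mathsf B$ if no edge has lag 0, to $\mathsf{SF}$ if only loops have lag 1, and to $\mathsf{SB}$ if both hold. The *asynchronous period* $d_{\mathcal C}(A)$ is the largest period of a wave in the class $\mathcal C$, or 0 if there is none. Some cycle has positive total lag, so $d_{\mathcal C}(A)\le N$.

**Theorem 1.** *Let $A\in\mathbb C^{N\times N}$ be irreducible with $\rho(|A|)=1$, and let $\mathcal C\in\{\mathsf F,\mathsf B,\mathsf{SF},\mathsf{SB}\}$. Then*
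$$\max_{\text{schedules }\sigma\in\mathcal C}m(\sigma)\;=\;\max_{\text{sweeps }S\in\mathcal C}\nu(S)\;=\;d_{\mathcal C}(A). \tag{3}$$
*Moreover, the following are equivalent:*

*a) every trajectory of (2) converges under every schedule in $\mathcal C$;*

*b) the powers of every sweep in $\mathcal C$ converge;*

*c) $d_{\mathcal C}(A)=\dim\ker(I-A)$.*

For a stochastic matrix, (W1) says that the agents can be placed on a circle of circumference $d$ so that every edge advances by its lag. One can picture $d$ values traveling around this circle at unit spacing. An agent updates when a new value reaches it. Since the lags are at most 1, all its neighbors still hold that value. A lag of 1 between distinct agents needs a simultaneous update. A lag of 0 lets a group of agents relax together through many repeated updates. Requiring all lags to equal 1 gives the synchronous period of [3].

**Example 1.** Take the stochastic matrix of [6, Example 2], whose edges are $1\to2\to3\to4\to5\to1$ and $1\to3$. Its cycles have lengths 4 and 5, so it is SIA. Give lag $\frac12$ to $1\to2$ and $2\to3$, and lag 1 to the other edges. This is a wave of period 4 in $\mathsf B$. Under the round robin $\{1,3,4,5\},\{2\}$, a state with $x_1=x_2$ has its four values permuted cyclically forever.

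The upper bound in (3) has a quantitative form.

**Theorem 2.** *Let $A$ be as in Theorem 1, let $K=3N^6$, and suppose $r=d_{\mathcal C}(A)+1\le N$. Let $w$ be any word containing $K$ rounds, serial if $\mathcal C$ is a serial class.*

*a) If $\mathcal C\in\{\mathsf B,\mathsf{SB}\}$, then $\lambda_r(A_w)<1$.*

*b) If $\mathcal C\in\{\mathsf F,\mathsf{SF}\}$, then $\lambda_r(A_w)\le1-\varepsilon$, where $\varepsilon>0$ depends only on $A$.*

Thus all $r\times r$ minors of the transition matrix decay exponentially in the number of rounds. In case b), the rate does not depend on how unevenly the agents update.

We now specialize to consensus. Let $A$ be stochastic with a nonempty set $R$ of roots, and define $d_{\mathcal C}(A)=d_{\mathcal C}(A_{RR})$. For $\emptyset\ne U\subsetneq R$, let $\mathcal G^U$ be the graph obtained from $\mathcal G(A_{RR})$ by reversing every edge between $U$ and $R\setminus U$.

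**Theorem 3.** *A stochastic matrix $A$ reaches consensus under every schedule in $\mathcal C$ if and only if it has a root and $d_{\mathcal C}(A)=1$. For a rooted matrix, this fails exactly when some $\mathcal G^U$ has the following property.*

| Class | Property of $\mathcal G^U$ |
|---|---|
| $\mathsf{SB}$ | It has no cycle. |
| $\mathsf B$ | No unreversed edge lies on a cycle. |
| $\mathsf{SF}$ | No reversed edge lies on a cycle. |
| $\mathsf F$ | No strongly connected component contains both kinds of edge. |

*For each of the four classes, deciding whether $A$ reaches consensus under every schedule is coNP-complete.*

Reversing a cut is known in graph theory as pushing. Klostermeyer [15] proved that deciding whether a digraph can be made acyclic in this way is NP-complete. Our hardness proof is separate and treats all four classes with one construction.

Random schedules usually have unbounded gaps. Under mild assumptions, they are nevertheless governed by the bounded period.

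**Theorem 4.** *Let $A$ be as in Theorem 1, or stochastic and rooted. Let $\sigma$ be a random schedule satisfying one of the following conditions.*

*a) There are $q$ and $\alpha>0$ such that, for all $i$ and $k$,*
$$\mathbb P(i\in\sigma_{k+1}\cup\dots\cup\sigma_{k+q}\mid\sigma_1,\dots,\sigma_k)\ge\alpha.$$

*b) The schedule is stationary and almost surely fair.*

*Then $m(\sigma)\le d_{\mathsf B}(A)$ almost surely. If $\sigma$ is serial, then $m(\sigma)\le d_{\mathsf{SB}}(A)$ almost surely. Each bound is attained under either condition.*

In particular, history independence and the quasi-singleton property can both be deleted from [6, Theorem 1] precisely for the matrices with $d_{\mathsf B}(A)=1$. All probabilistic hypotheses can be replaced by almost sure fairness precisely when $d_{\mathsf F}(A)=1$.

## IV. Technical Skeleton

From Lemma 2 on, $A$ is irreducible.

First, we remove the difficulty of unbounded gaps by showing that long stretches of partial activity act as block steps. A *generalized word* is a finite sequence of plain and block steps. Its support and its rounds are defined as for words.

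**Lemma 1.** *Suppose every node of $B\subsetneq V$ can be reached from $V\setminus B$.*

*a) If every node of $B$ updates infinitely often and $x_i(k)\to0$ for all $i\notin B$, then $x(k)\to0$.*

*b) We have $\rho(A_{BB})<1$ and $\|\bar A_B\|\le1$. If a word $w$ can be cut into $nN$ pieces, each with support $B$, then $\|A_w-\bar A_B\|\le2(1-\delta^N)^n$.*

**Lemma 2.** *Let each of the words $w_1,w_2,\dots$ consist of $K$ minimal rounds. Then a subsequence of $A_{w_n}$ converges to the product of a generalized word that contains $K$ rounds. Every plain step of this generalized word occurs in the $w_n$.*

Second, we turn a product that fails to contract into a combinatorial process. A *color* is a vector $\zeta e_c\in\mathbb C^r$, where $|\zeta|=1$ and $e_c$ is a coordinate vector. Its *hue* is $c$. A *coloring* $y$ assigns a color to each node. An edge $(j,i)$ is *satisfied* if $y_i=g(j,i)y_j$. Put $b_y(j,i)=0$ for satisfied edges and $b_y(j,i)=1$ for the others.

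A *move* from $y$ to $y'$ changes the colors on exactly a nonempty set $J$, and has one of two designated types:

- In a *copy*, $y'_i=g(j,i)y_j$ for every edge $(j,i)$ with $i\in J$.
- In a *flood*, $J\ne V$ and $y'_i=g(j,i)y'_j$ for every edge $(j,i)$ with $i\in J$.

**Lemma 3.** *Let $M_1,\dots,M_T$ be a generalized word with $\lambda_r(M_T\cdots M_1)=1$. There are colorings $y(0),\dots,y(T)$, each containing all $r$ hues, with the following properties.*

*a) Either $y(t)=y(t-1)$, or $y(t)$ results from a move of nodes on which $M_t$ acts. The move is a copy if $M_t$ is plain, and a flood if $M_t$ is a block step.*

*b) A coloring that stays unchanged during $N$ consecutive rounds satisfies every edge.*

Third, we show that a long sequence of moves contains a wave. For each edge, choose a cycle through it. Let $f(e)$ count the chosen cycles that contain $e$. Then $f\ge1$, $\sum_ef(e)\le N^3$, and at each node the incoming and outgoing sums of $f$ are equal. Define
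$$\Phi(y)=\sum_{e\in\mathcal E}f(e)\,b_y(e),$$
and call a move *neutral* if it leaves $\Phi$ unchanged.

**Lemma 4.** *No move increases $\Phi$. A neutral move satisfies*
$$b_{y'}(j,i)=b_y(j,i)+\mathbf 1_J(j)-\mathbf 1_J(i)\qquad\text{for every edge }(j,i). \tag{4}$$
*Edges with both ends in $J$ have $b_y=1$ in a neutral copy, and $b_y=0$ in a neutral flood.*

**Lemma 5.** *Suppose that some node moves at least $3N$ times in a sequence of consecutive neutral moves, and that the last coloring contains $r$ hues. Then there is a wave of period at least $r$. It has no lag 0 if all the moves are copies. It has lag 1 only on loops if every copy moves a single node.*

**Lemma 6.** *Suppose a generalized word contains $3N^6$ rounds and its product $Q$ has $\lambda_r(Q)=1$. Then there is a wave of period at least $r$. It has no lag 0 if there are no block steps. It has lag 1 only on loops if every plain step acts on at most one node.*

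Finally, we go back from waves to schedules.

**Lemma 7.** *A wave of period $d$ in $\mathcal C$ yields a sweep $S$ in $\mathcal C$ with $\nu(S)\ge d$.*

**Lemma 8.** *A sweep $S$ in $\mathcal C$ yields a schedule $\sigma$ in $\mathcal C$ with $m(\sigma)\ge\nu(S)$.*

Lemmas 2 and 6 give Theorem 2, and hence $m(\sigma)\le d_{\mathcal C}(A)$. Lemmas 7 and 8 close the chain of inequalities in (3).

## V. Numerical Examples

We compute the four periods exactly for three stochastic matrices from [6] and for one signed matrix. Only edges between roots are listed.

| Network | $d_{\mathsf{SB}}$ | $d_{\mathsf B}$ | $d_{\mathsf{SF}}$ | $d_{\mathsf F}$ |
|---|---|---|---|---|
| (i) $1\to2\to3\to4\to5\to1$, $\ 1\to3$ | 3 | 4 | 3 | 4 |
| (ii) $1\to3\to2\to1$, loop at 1 | 1 | 1 | 2 | 2 |
| (iii) $1\leftrightarrow4\leftrightarrow3$, $\ 3\to6\to1$ | 1 | 2 | 1 | 2 |
| (iv) $A=\frac12\begin{pmatrix}1&1\\-1&1\end{pmatrix}$ | 0 | 0 | 1 | 1 |

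Network (i) is Example 1. Multiplying its lags by $\frac34$ gives a serial wave of period 3. A wave of period 5, or a serial wave of period 4, would have lag 0 on the entire 4-cycle. The other cycle would then have total lag at most 2, hence 0, which is impossible.

Network (ii) is [6, Example 4]. A period $d\ge2$ forces lag 0 on the loop. This rules out bounded waves and, by (W2), keeps the total lag of the triangle below 3. Lags of $\frac23$ on the triangle give period 2.

Network (iii) is the one simulated in [6, Section V]. Unit lags give period 2. A larger period, or a serial wave of period 2, would have lag 0 on both 2-cycles. By (W2), the 4-cycle would then have total lag below 2, hence 0. So the consensus observed in [6] under a global clock holds for every fair order of single updates, random or not.

In network (iv), the loops have gain 1 and the 2-cycle has gain $-1$. Lag 1 on a loop forces $d=1$ and $\omega=1$, which contradicts the gain $-1$. Hence every bounded schedule drives the state to zero. Lag 0 on the loops and $\frac12$ on the other edges gives a wave with $d=1$ and $\omega=-1$, and (W2) excludes $d=2$. So a schedule with growing gaps sustains exactly one oscillating mode.

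## VI. Conclusions

For irreducible matrices with $\rho(|A|)=1$, the largest number of persistent modes over all fair schedules is determined by finitely many sweeps, or equivalently by the waves of the graph. This gives exact conditions for asynchronous convergence and consensus, including under dependent random updates. The bound $3N^6$ has not been optimized, and the constant $\varepsilon$ in Theorem 2 comes from a compactness argument. Sharp values for both remain open, as does the extension to networks in which some links are delayed.

## Appendix

### A. Examples

**Example 2 (the hypothesis on $\rho(|A|)$ cannot be relaxed).** For $\frac12<t<\frac{\sqrt3}2$, let
$$A=\begin{pmatrix}1/2&t\\-t&1/2\end{pmatrix},\qquad \rho(|A|)=\tfrac12+t.$$
The eigenvalues $\frac12\pm t\sqrt{-1}$ of $A$ lie inside the unit disk. The two serial round robins have trace $1-t^2$ and determinant $\frac14$, so they have spectral radius $\frac12$. Thus all round robins are stable. However,
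$$A_{\{2\}}^nA_{\{1\}}^n\to\begin{pmatrix}0&2t\\0&-4t^2\end{pmatrix},$$
so a bounded periodic schedule diverges when $n$ is large. The reduction to round robins therefore fails for values of $\rho(|A|)$ arbitrarily close to 1.

**Example 3 (scrambling needs bounded gaps).** A stochastic matrix whose graph is a directed triangle with a loop at each node is scrambling. Lag $\frac23$ on the triangle and 0 on the loops is a wave of period 2 in $\mathsf{SF}$. Hence the result of [5] does not extend to all fair schedules.

### B. Technical Details

**Proof of Lemma 1.** Suppose that $\|x(1)\|\le\beta+\alpha$ with $\alpha,\beta\ge0$, and that $|x_i(k)|\le\beta$ for all $i\notin B$ and all $k$. Cut time into intervals in each of which every node of $B$ updates. We claim that, from the end of interval $s$ on, every node within distance $s$ of $V\setminus B$ satisfies
$$|x_i|\le\beta+(1-\delta^s)\alpha.$$
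This holds for $s=0$. A node of $B$ within distance $s$ has a neighbor within distance $s-1$, whose weight has modulus at least $\delta$. Each of its updates after interval $s-1$ therefore gives $|x_i|\le\beta+\alpha-\delta\cdot\delta^{s-1}\alpha$. This proves the claim.

After $nN$ intervals, it follows that $\|x\|\le\beta+(1-\delta^N)^n\alpha$. Starting late, with $\beta$ arbitrarily small, proves a).

Taking $\beta=0$ and $\sigma_k=B$ gives $\rho(A_{BB})<1$, so $\bar A_B$ is well defined. A word $w$ with support $B$ fixes $\bar A_Bx$. Hence $A_wx-\bar A_Bx=A_w(x-\bar A_Bx)$, and $x-\bar A_Bx$ vanishes outside $B$. The estimate with $\beta=0$ gives
$$\|A_w-\bar A_B\|\le(1-\delta^N)^n\|I-\bar A_B\|.$$
In particular, $\bar A_B$ is a limit of matrices of norm at most 1. So $\|\bar A_B\|\le1$, and b) follows. $\square$

**Proof of Lemma 2.** We first prove the following by induction on $|B|$. Any sequence of words with a common support $B\ne V$ has a subsequence whose products converge to the product of a generalized word with support $B$. The plain steps of this generalized word are taken from the given words.

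The case $B=\emptyset$ is trivial. Otherwise, cut each word greedily into shortest pieces with support $B$, followed by a remainder of smaller support. If the number of pieces is unbounded, Lemma 1 gives the limit $\bar A_B$ along a subsequence.

If it is bounded, pass to a subsequence on which it is constant. Each piece is a word of smaller support followed by one step. Pass to a further subsequence on which these supports and steps, and the support of the remainder, are constant. Applying the induction hypothesis to the finitely many words of smaller support completes the induction.

A minimal round is likewise a word with support different from $V$, followed by one step. Treating the $K$ rounds in turn proves the lemma. $\square$

**Proof of Lemma 3.** Let $Q=M_T\cdots M_1$. By (1), it has rows $v_1,\dots,v_r$ of $\ell^1$-norm one with disjoint supports. Define an $N\times r$ matrix $X(0)$ by its rows:
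$$X_l(0)=\frac{\overline{q_{v_cl}}}{|q_{v_cl}|}\,e_c\quad\text{if }q_{v_cl}\ne0,$$
and $X_l(0)=e_1$ if $l$ lies in none of the supports. Put $X(t)=M_tX(t-1)$. All rows of $X(t)$ lie in the unit ball of the $\ell^1$-norm, and $X_{v_c}(T)=e_c$.

Call a node *pure* at time $t$ if $X_i(t)$ is a color. Colors are extreme points of the ball, and $a_{ij}=|a_{ij}|g(j,i)$ with $\sum_j|a_{ij}|=1$. Therefore, if $M_t$ acts on $i$ and $i$ is pure at time $t$, every neighbor $j$ satisfies
$$X_i(t)=\begin{cases}g(j,i)X_j(t-1)&\text{if $M_t$ is plain},\\ g(j,i)X_j(t)&\text{if $M_t$ is a block step}.\end{cases} \tag{5}$$

Every hue is held by a pure node at time $T$. By (5), the same is true at each earlier time. For a block step, this is seen by following a path backward until it leaves the block.

All nodes are pure at time 0. Let $y_i(t)$ be the value of $X_i$ at the latest time, up to $t$, at which $i$ is pure. Every $y(t)$ contains all $r$ hues, and (5) gives a).

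For b), number the $N$ rounds and call their starting time the end of round 0. Suppose $i$ is pure at a time $t$ in this stretch, no earlier than the end of round $s\ge1$. The last step up to $t$ that acts on $i$ lies in round $s$ or later, and it leaves $i$ pure. By (5), each neighbor of $i$ is pure at a time in the stretch no earlier than the end of round $s-1$. Since the coloring is constant, (5) also shows that all edges into $i$ are satisfied.

Some node is pure at the end of round $N$. Every node has a path to it with at most $N-1$ edges. Repeating the argument backward along these paths shows that all edges are satisfied. $\square$

**Proof of Lemma 4.** We check that every edge satisfies
$$b_{y'}(j,i)\le b_y(j,i)+\mathbf 1_J(j)-\mathbf 1_J(i).$$

- An edge with neither end in $J$ keeps its status.
- For an edge leaving $J$, the right side is at least 1.
- For an edge entering $J$, we have $g(j,i)y_j=g(j,i)y'_j=y'_i\ne y_i$. So $b_y=1$ and $b_{y'}=0$.
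- For an edge inside $J$, a copy has $g(j,i)y_j=y'_i\neq y_i$, so $b_y=1$. A flood has $b_{y'}=0$.

Multiply by $f$ and sum. The indicator terms cancel because $f$ has equal incoming and outgoing sums. This gives $\Phi(y')\le\Phi(y)$. Since $f\ge1$, equality forces equality on every edge, and the remaining assertions follow. $\square$

**Proof of Lemma 5.** Let the colorings be $y^0,\dots,y^L$, and put $b=b_{y^0}$. The first move requires an unsatisfied edge, so $b\not\equiv0$. Let $n_i(t)$ count the moves of node $i$ among the first $t$ moves, and put $n_i=n_i(L)$. Let $u_i(0),\dots,u_i(n_i)$ be the successive colors of node $i$. By (4),
$$b_{y^t}(j,i)=b(j,i)+n_j(t)-n_i(t)\in\{0,1\}. \tag{6}$$

*Step 1: neighbors run through the same colors.* We claim that, for each edge $(j,i)$,
$$u_i(n)=g(j,i)\,u_j\big(n-b(j,i)\big)\qquad\text{for }b(j,i)\le n\le n_i.$$
For $n=0$, this says that the edge is initially satisfied. For $n\ge1$, suppose the $n$th move of $i$ is move number $t$.

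If $j$ does not take part in this move, or if the move is a flood, then the edge is satisfied in $y^t$. By (6), $n_j(t)=n-b(j,i)$, and the claim follows.

If $j$ takes part and the move is a copy, then the edge is unsatisfied in $y^{t-1}$. Now (6) gives $n_j(t-1)=n-b(j,i)$. Since $y_i^t=g(j,i)y_j^{t-1}$, the claim follows again.

By induction, every walk $P$ from $j$ to $i$ satisfies
$$u_i(n)=g(P)\,u_j\big(n-b(P)\big)\qquad\text{for }b(P)\le n\le n_i. \tag{7}$$

*Step 2: the colors are periodic up to a phase.* Choose a node $o$ with $n_o\ge3N$. For $0\le p\le N$ and $|\zeta|=1$, call $(p,\zeta)$ a *twisted period* if
$$u_o(n)=\zeta\,u_o(n-p)\quad\text{whenever }N\le n-p\le n\le n_o.$$
Given a cycle $C$, take a shortest path $P$ from $C$ to $o$. Then $b(C)+b(P)\le N$. Apply (7) to $P$, and to the walk that goes once around $C$ and then along $P$. This shows that $(b(C),g(C))$ is a twisted period.

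We now use the argument behind the Fine–Wilf theorem [16]. If $(p,\zeta)$ and $(p',\zeta')$ are twisted periods with $p\ge p'$, then so is $(p-p',\zeta/\zeta')$. Indeed, suppose $n$ and $n-p+p'$ lie in $[N,n_o]$. If $n+p'\le n_o$, compare both terms with $u_o(n+p')$. Otherwise $n-p\ge N$, and we compare both terms with $u_o(n-p)$.

Euclid's algorithm therefore gives a twisted period $(d,\omega)$, where $d\ge1$ is the greatest common divisor of the numbers $b(C)$. Comparing it with $(b(C),g(C))$ yields
$$g(C)=\omega^{b(C)/d}\quad\text{for every cycle }C. \tag{8}$$

*Step 3: $d\ge r$.* For any node $i$, let $P$ be a path from $o$ to $i$. Summing (6) along $P$ gives
$$n_i-b(P)=n_o-b_{y^L}(P)\in[N,n_o].$$
In particular, every node moves. By (7), the hue of $y_i^L$ occurs among $u_o(N),\dots,u_o(n_o)$. That sequence has at most $d$ hues, so $r\le d$.

*Step 4: the lags.* Let $t_i\in\{1,\dots,L\}$ be the number of the first move in which $i$ takes part. By (6), $t_j\le t_i$ if $b(j,i)=0$, and $t_i\le t_j$ if $b(j,i)=1$. Hence
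$$\ell(j,i)=b(j,i)+\frac{t_i-t_j}{L}\in[0,1].$$
The cycle sums of $\ell$ equal those of $b$. So $\ell\not\equiv0$, and (8) gives (W1).

A lag is an integer only if $t_i=t_j$, and it then equals $b(j,i)$. In that case, the edge lies inside the common first move of its ends, and it has its initial status just before that move. By Lemma 4, the move is a flood if the lag is 0 and a copy if the lag is 1. The first move of a node has only one type, which proves (W2) and the last two assertions. $\square$

**Proof of Lemma 6.** Suppose first that $r=1$ and $A$ is balanced. Choose $\ell(j,i)\in(0,1]$ congruent to $(i-j)/N$ modulo 1. This is a wave of period 1, with $\omega=1$, in all four classes.

In every other case, no coloring with $r$ hues satisfies all edges, because that would force a single hue and balance. By Lemma 3, a move then occurs in any $N$ consecutive rounds. So there are at least $3N^5$ moves.

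Since $1\le\Phi\le N^3$, at most $N^3-1$ moves are not neutral. They separate the neutral moves into at most $N^3$ runs. If no node moved $3N$ times within one run, each run would have at most $3N^2-1$ moves. The total would then be at most
$$N^3(3N^2-1)+N^3-1<3N^5.$$
Hence Lemma 5 applies to some run. The assertions about the lags follow from Lemma 3 a). $\square$

**Proof of Lemma 7.** All cycle sums of $\ell$ are integers. So there are $\tau_i\in[0,1)$ such that
$$b(j,i)=\ell(j,i)-\tau_i+\tau_j$$
is an integer for every edge. This integer is 0 if $\tau_j<\tau_i$, is 1 if $\tau_j>\tau_i$, and equals $\ell(j,i)$ if $\tau_j=\tau_i$.

Call a node *slow* if it is incident to an edge of lag 0. Consider the nodes with a given value of $\tau$. By (W2), the edges among its slow nodes have lag 0, the edges among its other nodes have lag 1, and no edge joins the two groups. The slow group is not all of $V$, because $\ell\not\equiv0$.

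Process the values of $\tau$ in increasing order. At each value, apply a block step to the slow group and a plain step to the other group, omitting empty groups. A wave in $\mathsf B$ has no slow nodes. For a serial wave, the second group spans only loops, so its plain step splits into single updates. The resulting sweep $S$ therefore belongs to $\mathcal C$.

The vector $x'=Sx$ is the unique solution of
$$x'_i=\sum_{j:\,b(j,i)=0}a_{ij}x'_j+\sum_{j:\,b(j,i)=1}a_{ij}x_j\qquad(i\in V). \tag{9}$$
Let $\mu^d=\omega$. By (W1), $g(C)\mu^{-b(C)}=1$ for every cycle. Hence there are unimodular numbers $z_i$ with $z_i=g(j,i)\mu^{-b(j,i)}z_j$ on every edge. Since $\sum_j|a_{ij}|=1$, the pair $x=z$, $x'=\mu z$ solves (9). All $d$ roots $\mu$ are thus eigenvalues of $S$. $\square$

**Proof of Lemma 8.** Since $\|S\|\le1$, the unimodular eigenvalues of $S$ are semisimple. Their eigenvectors span a space $Y$ of dimension $\nu(S)$. Some subsequence of the powers of $S$ tends to the identity on $Y$. Therefore $\|S^nx\|=\|x\|$ for all $x\in Y$ and all $n$.

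Repeat the sweep indefinitely. In repetition $n$, replace each block step by many passes of single updates through its block. By Lemma 1, the resulting product $S_n$ can be made to satisfy $\|S_n-S\|\le2^{-n-1}$. This schedule belongs to $\mathcal C$, and it is periodic if there are no block steps.

All factors have norm at most 1, so telescoping gives $\|S_n\cdots S_1-S^n\|\le\frac12$. No nonzero state in $Y$ can therefore decay. $\square$

**Proof of Theorem 2.** In case a), $\lambda_r(A_w)=1$ would give, by Lemma 6, a wave in $\mathcal C$ of period at least $r$. This contradicts the definition of $r$.

Suppose b) fails. Then there are words $w_n$ as in the theorem with $\lambda_r(A_{w_n})\to1$. Deleting the steps after the $K$th minimal round does not decrease $\lambda_r$. By Lemma 2 and continuity, some generalized word containing $K$ rounds has a product with $\lambda_r=1$. Its plain steps are serial if the $w_n$ are. Lemma 6 gives the same contradiction. $\square$

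**Proof of Theorem 1.** Put $d=d_{\mathcal C}(A)$. Lemmas 7 and 8 give $d\le\max\nu(S)\le\max m(\sigma)$. It remains to prove $m(\sigma)\le d$, and we may assume $d<N$.

Cut $\sigma\in\mathcal C$ into words containing $K$ rounds. For a bounded schedule, these can be chosen of equal length, so only finitely many distinct words occur. In either case, Theorem 2 and submultiplicativity give
$$\lambda_{d+1}(A_{\sigma_k}\cdots A_{\sigma_1})\to0.$$
Any limit point $\Pi$ of these products thus has rank at most $d$. Since $\|x(k)\|$ is nonincreasing, every initial state in $\ker\Pi$ decays. Hence $m(\sigma)\le d$, and (3) follows.

Fixed vectors of $A$ give constant trajectories, so $m(\sigma)\ge\dim\ker(I-A)$. Equality holds exactly when every state is the sum of a fixed vector and a decaying state. By fairness, the limit of a convergent trajectory is fixed by $A$. So equality holds exactly when every trajectory converges.

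A sweep acts on each coordinate only once, so it has the same fixed vectors as $A$. It is power bounded, so its powers converge exactly when $\nu(S)=\dim\ker(I-A)$. The equivalences now follow from (3). $\square$

**Proof of Theorem 3.** *Reduction to the roots.* Without a root, the graph has two disjoint nonempty sets that no edge enters. They can keep different constant values forever.

If $R\ne\emptyset$, the states in $R$ evolve autonomously. Lemma 1 a), with $B=V\setminus R$, shows that $m(\sigma)$ is the same for $A$ and for $A_{RR}$. Restricting a schedule to $R$ preserves its class. Conversely, every schedule on $R$ extends to $V$ within its class by inserting updates of the other nodes. Theorem 1 gives the first assertion. From now on, assume $R=V$.

*The table.* Multiplying the lags of a wave of period $d>2$ by $2/d$ gives a wave of period 2 in the same class. So consensus can fail exactly when there is a wave of period 2.

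Given such a wave, define $\tau$ and $b$ as in the proof of Lemma 7. The cycle sums of $b$ are even and not all zero. Hence $b$ is the indicator of the edges crossing some nontrivial cut $(U,V\setminus U)$. The function $\tau$ is nondecreasing along the edges of $\mathcal G^U$, so it is constant on its strongly connected components. An edge inside a component therefore has lag 1 if it is reversed, and lag 0 otherwise. No loop is reversed. The restrictions on the wave now give the properties in the table.

Conversely, given $U$, let $b$ be the indicator of its cut. Choose $\tau_i\in[0,1)$ constant on the components of $\mathcal G^U$ and strictly increasing along edges between components. Then $\ell(j,i)=b(j,i)+\tau_i-\tau_j$ lies in $[0,1]$. It has the same cycle sums as $b$, and it is an integer only inside components. So it is a wave of period 2 in the required class. The set $U$ is a certificate of failure that can be checked in polynomial time, which proves membership in coNP.

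*Hardness.* We use the Betweenness problem, which is NP-complete [17]. An instance is a finite set $Z$ with a list of triples $(a,b,c)$ of distinct elements. The question is whether $Z$ has a linear order in which each $b$ lies between the corresponding $a$ and $c$.

A *strict layout* of a digraph is a map $\theta$ from its nodes to $\mathbb R/2\mathbb Z$ under which every edge advances by an amount in $(0,1)$. We build a graph in three stages.

Let $H_0$ consist of the nodes of $Z$ and a node $h$, with edges $h\to z$ for all $z\in Z$. For each triple, add two nodes $p,p'$ and the edges
$$a\to p,\quad p\to b,\quad p\to c,\qquad c\to p',\quad p'\to a,\quad p'\to b.$$
Normalize $\theta_h=0$, so that a strict layout places $Z$ in $(0,1)$. The node $p$ can be placed exactly when $\theta_a$ is strictly below both $\theta_b,\theta_c$, or strictly above both. Indeed, the representative of $\theta_p$ modulo 1 must separate $\theta_a$ from the other two, and either orientation can be realized. The same holds for $p'$ with $a$ and $c$ exchanged. Both nodes can thus be placed exactly when $\theta_b$ is strictly between $\theta_a$ and $\theta_c$. So $H_0$ has a strict layout if and only if the instance is solvable.

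Form $H_1$ by adding, for each edge $u\to v$ of $H_0$, a new node $v'$ with edges $u\to v'$ and $v\to v'$. A strict layout extends to $H_1$ by placing $v'$ just after $v$.

Form $H_2$ by listing the edges of $H_1$ and joining every two consecutive ones, $p_0\to p_1$ and $p_8\to p_9$, as follows. Add six nodes $p_2,\dots,p_7$, and add edges so that
$$p_s\to p_{s+1}\to p_{s+2}\to p_s$$
is a triangle for $0\le s\le7$. Every edge of $H_2$ lies in one of these triangles. Any two triangles are linked by a chain in which consecutive triangles share an edge. In particular, $H_2$ is strongly connected. Let $A$ be the stochastic matrix with graph $H_2$ and uniform weights on the neighbors of each node.

Every strict layout of $H_1$ extends to $H_2$. To see this, write $\alpha_s$ for the advance along $p_s\to p_{s+1}$. Choose $\alpha_1,\alpha_7\in(\frac12,1)$ with $\alpha_0+\alpha_1>1$ and $\alpha_7+\alpha_8>1$. Then choose $\alpha_2,\dots,\alpha_6\in(\frac12,1)$ so that
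$$\alpha_1+\dots+\alpha_7\equiv\theta_{p_8}-\theta_{p_1}\pmod 2.$$
This is possible because the sum of these five numbers ranges over an interval of length $\frac52$. Each remaining edge advances by $2-\alpha_s-\alpha_{s+1}\in(0,1)$. A solvable instance thus gives a wave of period 2 in all four classes.

Conversely, suppose $H_2$ has a wave of period 2 in any class. Each triangle has total lag 0 or 2. In the second case, (W2) forces all three lags to be positive. Since the triangles are linked by shared edges and $\ell\not\equiv0$, every lag is positive.

For an edge $u\to v$ of $H_0$, the number $\ell(u,v)+\ell(v,v')\in(0,2]$ is congruent modulo 2 to $\ell(u,v')\in(0,1]$. The two are therefore equal, and $\ell(u,v)<1$. So the wave gives a strict layout of $H_0$, and the instance is solvable. $\square$

**Proof of Theorem 4.** The schedule is almost surely fair in both cases. By the reduction in the previous proof, we may assume that $A$ is irreducible. Let $d$ be the claimed bound, and assume $d<N$.

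We show that, almost surely, there is a length $T$ for which infinitely many disjoint windows of $T$ steps contain $K$ rounds. Under a), take $T=KNq$ and split a window into $KN$ intervals of length $q$. Given any past, the agents $1,\dots,N,1,\dots,N,\dots$ update in these successive intervals with probability at least $\alpha^{KN}$. Hence this happens in infinitely many windows. Under b), the first $T$ steps contain $K$ rounds for some finite $T$. The Poincaré recurrence theorem, applied for each $T$, shows that this event recurs infinitely often.

There are finitely many words of length $T$. Theorem 2 a) therefore gives $\lambda_{d+1}(A_{\sigma_k}\cdots A_{\sigma_1})\to0$, and so $m(\sigma)\le d$.

By (3), a round robin attains the bound, and it satisfies a). Starting it at a uniformly random position of its period makes it stationary. This does not change the nonzero eigenvalues of its sweep, so the bound is attained under b) as well. $\square$

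### C. Corollaries of Theorem 1

The first corollary concerns relaxation methods for linear equations.

**Corollary 1.** *Let $Mx=c$ be a consistent complex system with $N\ge2$, where $M$ is irreducible and $|m_{ii}|=\sum_{j\ne i}|m_{ij}|$ for all $i$. Consider relaxing one equation at a time, from an arbitrary initial vector.*

*a) The method converges for every order with bounded gaps if and only if the Gauss–Seidel method converges for all $N!$ orderings.*

*b) It converges for every fair order if and only if the block Gauss–Seidel method converges for every ordered partition into at least two blocks.*

*Proof.* Subtract a solution and apply Theorem 1 to $A=I-\operatorname{diag}(M)^{-1}M$. Since $A$ has zero diagonal, plain and block steps on a single node coincide. $\square$

The next corollary explains the role of the positive diagonal entry in [4] and [6, Corollary 1].

**Corollary 2.** *If $A$ is as in Theorem 1 and has a positive diagonal entry, then every trajectory converges under every bounded schedule. The same holds almost surely under the random schedules of Theorem 4.*

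*Proof.* A wave in $\mathsf B$ gives the loop lag 1, which forces $d=1$ and $\omega=1$. Then $A$ is balanced and has a nonzero fixed vector. In all cases, therefore, $d_{\mathsf B}(A)=\dim\ker(I-A)$. $\square$

For bidirectional links the test is easy, even if the weights are not reversible. The round-robin case goes back to [11].

**Corollary 3.** *Let $A$ be irreducible and stochastic, with $a_{ij}>0$ if and only if $a_{ji}>0$. Then every serial fair schedule reaches consensus. Every fair schedule does so if and only if $\mathcal G(A)$ is not bipartite, where a loop counts as an odd cycle.*

*Proof.* In a wave of period 2, two opposite edges have lags $0,0$ or $1,1$, and loops have lag 0. By (W2) and connectivity, all lags equal 1. Such a wave exists exactly when all cycles are even, and it is not serial. $\square$

Finally, simultaneous updates can sustain at most one extra mode. For round robins in conjunctive networks, see [12, Theorem 22].

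**Corollary 4.** *For $A$ as in Theorem 1,*
$$d_{\mathsf B}(A)-1\le d_{\mathsf{SB}}(A)\le d_{\mathsf B}(A),\qquad d_{\mathsf F}(A)-1\le d_{\mathsf{SF}}(A)\le d_{\mathsf F}(A).$$

*Proof.* The upper bounds follow from the inclusions between the classes. Multiplying the lags of a wave of period $d\ge2$ by $(d-1)/d$ gives a wave of period $d-1$ with the same zero lags and no lag equal to 1. $\square$
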